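\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\usepackage{booktabs,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\dH}{d_{\rm H}}
\newcommand{\gv}{\delta_{\mbox{\tiny GV}}}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title{\textbf{Soft Covering with a Memory-Limited Detector}}
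\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random codebook of rate $R<I(X;Y)$ fails to soft-cover a discrete memoryless channel (DMC): a detector that knows the codebook can tell a noisy codeword from an i.i.d.\ output sequence. We determine how much of the codebook the detector must remember, allowing arbitrary joint compression of the codewords. For every DMC, i.i.d.\ codebooks of rate $R>0$, and $0\le\tau<I(X;Y)-R$, the critical memory per codeword symbol for a vanishing missed-detection (MD) probability and a false-alarm (FA) probability $o(e^{-n\tau})$ is
\[
\rho^*(\tau,R)=\min\{I(U;X):\ U\to X\to Y,\ I(U;Y)\ge R+\tau\}-R .
\]
We also find the exact limit of the optimal weighted error below this value. With memory rate $\rho>0$, the threshold rate for reliable detection is therefore $\max\{I(U;Y):I(U;X|Y)\le\rho\}$. For the binary symmetric channel with uniform input, we obtain the exact tradeoff among memory, rate and positive FA and MD exponents. We also obtain the exact first-order space of distance-sensitive Bloom filters without false negatives, for exponentially many binary words and uniformly random negative queries. The converses rest on a decomposition of channel output distributions into components that are approximately described by polynomially many parameters.
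\end{abstract}

\section{Introduction}

Soft covering \cite{Wyner,HV} identifies $I(X;Y)$ as the rate above which a random codebook, observed through a channel, looks like i.i.d.\ noise. Merhav \cite{M1} recently examined the other side of this threshold as a Neyman--Pearson problem. For $R<I(X;Y)$, he showed that the likelihood ratio test has positive FA and MD exponents for all thresholds $\tau\in(0,I(X;Y)-R)$, and he computed them. That test is a sum over $M=e^{nR}$ unrelated codewords. Its success presumes an observer who stores exponentially much data.

This paper asks how much of that data is needed. The codebook is compressed, in any way at all, into $nM\rho$ nats. The detector receives this description and one sequence $y^n$, and decides between a noisy codeword and noise. In the language of data structures, the detector is a Bloom filter whose queries arrive through a channel.

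The answer is given by the information bottleneck function $\Phi$ of the pair $(X,Y)$. The upper end of the tradeoff interval moves from $I(X;Y)-R$ to $\Phi(R+\rho)-R$. An optimal detector quantizes every codeword and stores the unordered set of quantized words. That construction is elementary. The work lies in showing that no other summary of the codebook, such as a hash table, a linear sketch or a trained classifier, does better.

The usual converse argument falls short. A description of $nM\rho$ nats carries at most $n\rho$ nats about a random codeword. Single-letterization then bounds the FA exponent by $\Phi(\rho)$, which is the correct answer only at $R=0$. In particular, it gives no positive lower bound on $\rho$ when the FA probability is merely required to vanish. To bring in $R$, we count the essentially different output distributions that such a description can induce. Above a critical rate, there are too few of them to follow $M$ independent codewords.

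Several lines of earlier work are relevant. Codeword-versus-noise exponents were studied in \cite{WM,M1}, and for typical codes and mismatched detectors in \cite{M2}. There the detector has the whole codebook. Testing against independence with one compressed sequence leads to $\Phi$ \cite{AC}. Identification and similarity queries in compressed databases were treated by Ahlswede, Yang and Zhang \cite{AYZ}, Westover and O'Sullivan \cite{WO}, and Tuncel \cite{Tuncel}. Our direct part borrows their quantizers. In their models each entry is compressed separately, which removes the main difficulty of our converse.

For noiseless queries, the space of a membership filter has long been understood \cite{Bloom,Carter}; see \cite{GL} for a recent rate--distortion treatment with two-sided errors. Distance-sensitive filters were introduced by Kirsch and Mitzenmacher \cite{KM}. For filters that accept every word within Hamming distance $nr$ of a stored one, with average false positive rate $\alpha$, Goswami {\em et al.}\ \cite{GPSS} proved a lower bound of order $nr^2+\log(1/\alpha)$ per stored word. Biton {\em et al.}\ \cite{Cap} recently gave an isoperimetric bound on the sphere. Volume arguments of this kind do not see the dependence of the cost per word on $R$.

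The contributions are the following.
\begin{enumerate}
\item \emph{Every DMC.} We find the critical memory, and the optimal performance below it, for all $R>0$ and $0\le\tau<I(X;Y)-R$ (Theorem~\ref{thm:main}).
\item \emph{A data processing inequality that depends on the rate.} It applies to any random variable correlated with an i.i.d.\ codebook (Theorem~\ref{thm:sdpi}).
\item \emph{Both exponents in the binary symmetric case.} We find the optimal MD exponent and the optimal space of filters without false negatives (Theorem~\ref{thm:bsc}).
\end{enumerate}

Section~\ref{sec:notation} sets up the model. Section~\ref{sec:main} states the results, and Section~\ref{sec:phase} describes the resulting phases. Section~\ref{sec:num} gives an example, and Section~\ref{sec:conc} concludes. The theorems are proved in the appendix.

\section{Notation Conventions and Basic Background}
\label{sec:notation}

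Alphabets are finite and logarithms are natural. We write $h$ for the binary entropy function, $\dH$ for Hamming distance, $[a]_+=\max\{a,0\}$ and $[m]=\{1,\ldots,m\}$. Fix an input distribution $P_X$ on $\calX$ and a DMC $W:\calX\to\calY$ with output marginal $P_Y$. Letters of probability zero are discarded. Product measures are denoted by $P_X^n$, $P_Y^n$ and $W^n$, and $QW^n$ is the output measure for an input measure $Q$.

The codebook $\calC$ consists of $M=\lceil e^{nR}\rceil$ independent words with distribution $P_X^n$. (Fixed-composition words are used in \cite{M1}.) Let $X^n$ be a uniformly selected codeword and $Y^n$ the corresponding channel output. Under $\calH_1$ the detector observes $Y^n$. Under $\calH_0$ it observes an independent sample of $P_Y^n$.

A \emph{detector of memory rate $\rho$} maps $\calC$ to one of at most $e^{nM\rho}$ descriptions. It may use a finite random seed, independent of $\calC$ and free of charge. Let $B$ denote the description together with the seed. The detector decides $\calH_1$ when the observation lies in a set $\calA_B\subseteq\calY^n$. Its FA and MD probabilities are
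\begin{equation}
\alpha_n=\E\,P_Y^n(\calA_B),\qquad \beta_n=\Pr\{Y^n\notin\calA_B\}.
\end{equation}
Let $Q_B$ be the conditional law of $X^n$ given $B$, and put
\begin{equation}
\imath_X=\ln\frac{Q_B(X^n)}{P_X^n(X^n)},\qquad
\imath_Y=\ln\frac{Q_BW^n(Y^n)}{P_Y^n(Y^n)} .
\end{equation}
Independence of the codewords gives
\begin{equation}\label{eq:share}
\E\,\imath_X=I(B;X^n)\le I(B;\calC)/M\le n\rho .
\end{equation}

Single-letter optimizations range over Markov chains $U\to X\to Y$ with $(X,Y)\sim P_X\otimes W$. Define
\begin{align}
\Phi(a)&=\max\{I(U;Y):I(U;X)\le a\},\\
\Gamma(\rho,R)&=\Phi(R+\rho)-R,\\
K(\rho)&=\max\{I(U;Y):I(U;X|Y)\le\rho\}=\max\{k\ge0:\Phi(k+\rho)\ge k\}.
\end{align}
The function $\Phi$ is concave and non-decreasing, with $0\le\Phi(a)\le a$, and a finite alphabet for $U$ suffices \cite{WW}. Hence $\Phi$ is $1$-Lipschitz and increases strictly until it reaches $I(X;Y)$. Also, $\Gamma(\rho,R)<0$ if and only if $R>K(\rho)$.

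Besides standard facts on typicality and concentration, we use the following.
\begin{enumerate}[label=(T\arabic*),leftmargin=2.8em]
\item\label{T:llr} Let $a>0$. Under $\mu$, the variable $\ln(\mu/\nu)$ is below $-a$ with probability at most $e^{-a}$, and above $a$ with probability at most $(D(\mu\|\nu)+1)/a$.
\item\label{T:fano} (Fano.) Suppose two $q$-ary random vectors agree outside a known set of $b$ coordinates, and have mean Hamming distance at most $xb$, $x\le\frac12$. Then their entropies, given any common side information, differ by at most $b[h(x)+x\ln q]$.
\item\label{T:marton} (Marton \cite{Marton}.) Any distribution $\mu$ and any product distribution $\nu$ on $m$ coordinates have a coupling with $\E\dH\le\sqrt{mD(\mu\|\nu)/2}$.
\item\label{T:soft} (One-shot soft covering \cite{Hayashi,Cuff}.) For i.i.d.\ copies $U_1,\ldots,U_N$ of $U$, the mean total variation distance between $P_Z$ and $\frac1N\sum_jP_{Z|U_j}$ is at most $\Pr\{\ln(P_{Z|U}/P_Z)>a\}+\frac12\sqrt{e^a/N}$.
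\item\label{T:kir} (Kirszbraun \cite{Kir}.) A Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant.
\item\label{T:mgl} (Mrs.\ Gerber's lemma \cite{WZ}.) Let $\phi(b)=\ln2-h(\frac{1-b}2)$ for $b\in[0,1]$. For a binary symmetric channel (BSC) with crossover probability $p\le\frac12$ and uniform input, $\Phi(\phi(b))=\phi((1-2p)b)$.
\end{enumerate}

\section{Main Results}
\label{sec:main}

With unlimited memory, the likelihood ratio test with threshold $\tau$ minimizes $\beta_n+e^{n\tau}\alpha_n$. The first theorem evaluates this minimum under the memory constraint.

\begin{theorem}\label{thm:main}
Let $R>0$, $\rho>0$ and $0\le\tau<I(X;Y)-R$, and define
\begin{equation}
\rho^*(\tau,R)=\min\{I(U;X):I(U;Y)\ge R+\tau\}-R .
\end{equation}
With the infimum taken over all detectors of memory rate $\rho$,
\begin{equation}\label{eq:main}
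\lim_{n\to\infty}\inf\bigl\{\beta_n+e^{n\tau}\alpha_n\bigr\}=\Bigl[1-\frac{\rho}{\rho^*(\tau,R)}\Bigr]_+ ,
\end{equation}
where the right side is zero if $\rho^*(\tau,R)=0$. For $\rho>\rho^*(\tau,R)$, the infimum decays exponentially.
\end{theorem}

\begin{remark}
Below $\rho^*$, it is optimal to store a fraction $\rho/\rho^*$ of the codewords at the required resolution and forget the others. At $\tau=0$, the best distinguishing advantage $1-\alpha_n-\beta_n$ tends to $\min\{1,\rho/\rho^*(0,R)\}$.
\end{remark}

\begin{remark}
For a noiseless channel, $\rho^*=\tau$. This is the familiar cost of $\ln(1/\alpha_n)$ nats per key. For a noisy BSC, $\rho^*(0,R)>0$, so even a constant advantage costs order $\ln M$ nats per codeword.
\end{remark}

The converse follows from an inequality in which the size of $B$ plays no part.

\begin{theorem}\label{thm:sdpi}
Fix $R>0$, $\rho\ge0$ and $\tau\ge0$ with $\tau>\Gamma(\rho,R)$. Let $B$ be any finite-valued random variable jointly distributed with $\calC$, the codeword index and the channel noise being independent of $(B,\calC)$. Uniformly over all such $B$ and all sets $\calA_B$,
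\begin{equation}\label{eq:key}
\Pr\{\imath_X\le n\rho,\ Y^n\in\calA_B\}\le e^{n\tau}\alpha_n+o(1).
\end{equation}
Consequently, for every $R>0$ and $\epsilon>0$, with probability tending to one uniformly in $B$,
\begin{equation}\label{eq:sdpi}
\frac{\imath_Y}n\le\Bigl[\Phi\Bigl(R+\Bigl[\frac{\imath_X}n\Bigr]_+\Bigr)-R\Bigr]_++\epsilon .
\end{equation}
\end{theorem}

For the binary case, let $\gv(a)\in[0,\frac12]$ solve $h(\gv(a))=[\ln2-a]_+$, and put
\begin{equation}
E_p(d,d')=\sup_{\lambda\ge0}\bigl\{\lambda d'-(1-d)\ln(1-p+pe^\lambda)-d\ln(p+(1-p)e^\lambda)\bigr\}.
\end{equation}
This is the exponent of the probability that a BSC moves a word at distance $nd$ from a given center to distance at least $nd'$ from it.

\begin{theorem}\label{thm:bsc}
Let $P_X$ and $P_Y$ be uniform on $\{0,1\}$, and let $R>0$.
\begin{enumerate}[label=(\alph*)]
\item Let $W$ be a BSC with $0<p<\frac12$, and let $\rho>0$ and $0<\tau<\Gamma(\rho,R)$. Let $\beta_n^*$ be the infimum of $\beta_n$ over detectors of memory rate $\rho$ with $\alpha_n\le e^{-n\tau}$. Then
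\begin{equation}\label{eq:bsc}
\lim_{n\to\infty}-\frac1n\ln\beta_n^*=E_p\bigl(\gv(R+\rho),\gv(R+\tau)\bigr).
\end{equation}
\item Let $\tau\ge0$ and $0<r<\gv(R+\tau)$. Consider detectors for which $\calA_B$ always contains every word within distance $nr$ of a codeword, and $e^{n\tau}\alpha_n\to0$. The infimum of their memory rates is
\begin{equation}\label{eq:filter}
\ln2-h\bigl(\gv(R+\tau)-r\bigr)-R .
\end{equation}
The answer is the same if the FA requirement is imposed on every codebook.
\end{enumerate}
\end{theorem}

\section{Properties and Phase Structure}
\label{sec:phase}

\begin{corollary}
Fix $\rho>0$ and $R>0$.
\begin{enumerate}[label=(\roman*),noitemsep]
\item If $R<K(\rho)$, then $\Gamma(\rho,R)>0$. Every FA exponent below $\Gamma(\rho,R)$ is achievable with a positive MD exponent. No FA exponent above it is achievable with $\beta_n\to0$.
\item If $R>K(\rho)$, then $\alpha_n+\beta_n$ is asymptotically bounded away from zero for all detectors of memory rate $\rho$.
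\end{enumerate}
\end{corollary}

\begin{proof}
In case (i), $\Gamma(\rho,\cdot)$ is concave, positive at $0$ and zero at $K(\rho)$, so it is positive at $R$. If $0\le\tau<\Gamma(\rho,R)$, then $\rho>\rho^*(\tau,R)$ and Theorem~\ref{thm:main} applies. In either case, if $\tau\ge0$ and $\tau>\Gamma(\rho,R)$, take $\rho'>\rho$ with $\tau>\Gamma(\rho',R)$. Then \eqref{eq:share}, \ref{T:llr} and \eqref{eq:key} give
\begin{equation}\label{eq:conv}
\beta_n+e^{n\tau}\alpha_n\ge1-\Pr\{\imath_X>n\rho'\}-o(1)\ge1-\rho/\rho'-o(1).
\end{equation}
This proves both negative statements.
\end{proof}

Thus $K(\rho)$ replaces $I(X;Y)$ as the threshold for reliable detection, and the two agree when $\rho\ge H(X|Y)$. For $K(\rho)<R<I(X;Y)$, the output distribution of a typical code is almost singular with respect to $P_Y^n$, yet the detector cannot reliably tell them apart. The function $K(\rho)$ is also the secret key capacity of the source $(X,Y)$ under one-way communication at rate $\rho$ \cite{CN}.

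For the BSC, \eqref{eq:bsc} shows two transitions in $\rho$ at fixed $\tau\in(0,I(X;Y)-R)$. The MD exponent becomes positive beyond $\rho^*(\tau,R)$. It saturates at $\rho=\ln2-R$, the cost of storing the unordered codebook exactly. There it equals the binary divergence between $\gv(R+\tau)$ and $p$, in agreement with the tradeoff in \cite{M1}.

\section{Numerical Illustration: Binary Symmetric Channel}
\label{sec:num}

Let $p=0.1$, so that $I(X;Y)=0.368$ nats. By \ref{T:mgl}, the curve $\rho^*(0,R)$ is parametrized by the quantizer distortion $d$. With $d'=d(1-p)+(1-d)p$, we have $R=\ln2-h(d')$ and $\rho^*=h(d')-h(d)$.
\begin{center}
\begin{tabular}{lcccc}
\toprule
distortion $d$ & 0.3 & 0.2 & 0.1 & $\to0$\\
\midrule
rate $R$ & 0.052 & 0.120 & 0.222 & 0.368\\
critical memory $\rho^*(0,R)$ & 0.030 & 0.073 & 0.146 & 0.325\\
exact storage, $\ln2-R$ & 0.641 & 0.573 & 0.471 & 0.325\\
\bottomrule
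\end{tabular}
\end{center}
At low rates a small part of the codebook's entropy suffices. Near the soft covering rate, essentially all of it is needed.

For a filter with $R=0.120$, $r=0.06$ and $\tau=0$, formula \eqref{eq:filter} gives $0.073$. A volume count based on Harper's isoperimetric inequality gives only $\ln2-h(\frac12-r)=0.0072$, which is the value of \eqref{eq:filter} at $R=0$.

\section{Conclusion and Outlook}
\label{sec:conc}

For an i.i.d.\ codebook on any DMC, quantizing the codewords and discarding their order is, to first order, the most economical way to keep them distinguishable from noise. In the binary symmetric case, it also attains the best error exponents. Three questions remain.
\begin{enumerate}[noitemsep]
\item \emph{General MD exponents.} For a general DMC, we locate the boundary of the region where the MD exponent is positive, but we do not determine its value.
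\item \emph{Finite block lengths.} The converse has very large constants and uses compactness. It gives no useful rate of convergence.
\item \emph{Query time.} We place no limit on computation. Fast detectors may need more memory.
\end{enumerate}

\section*{Appendix -- Proofs}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{subsection}{0}

Subsection~\ref{app:dec} decomposes an output distribution into components with short descriptions. Subsection~\ref{app:cov} uses this to count output distributions. The last two subsections prove the theorems.

\subsection{A decomposition into simple components}
\label{app:dec}

\begin{proposition}\label{prop:dec}
Fix an alphabet $\calZ$ of size $q\ge2$, and $\eta>0$. There is a constant $c$ such that, for all large $n$, some set $\calF_n$ of at most $\exp(n^c)$ distributions on $\calZ^n$ has the following property. Let $Z\in\calZ^n$ have conditionally independent coordinates given a finite-valued variable $\bX$. Then there are a finite-valued $U$, with $U\to Z\to\bX$, and distributions $\nu_u\in\calF_n$, such that
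\begin{equation}
I(U;Z|\bX)\le\eta n,\qquad \E\,D(P_{Z|U}\|\nu_U)\le\eta n .
\end{equation}
\end{proposition}

This is in the spirit of the decompositions of Austin \cite{Austin1,Austin2} and Eldan \cite{Eldan}, whose components are concentrated or nearly product measures. Here the components must come from a small fixed list. We obtain them by running an approximate Gibbs sampler whose updates are Lipschitz.

For $T\subseteq[m]$ with $|T|=b$, and a tuple $g=(g_i)_{i\in T}$ of vectors in $\mathbb{R}^q$, write $|g|^2=\frac1b\sum_i\|g_i\|_2^2$. In this subsection, $C$ denotes constants that depend only on $q$.

\begin{lemma}\label{lem:lip}
For $\gamma,\Delta\in(0,1)$ there is $r=r(\gamma,\Delta,q)>0$ with the following property. Let $Z\in\calZ^m$ be random, let $|T|=b\ge\gamma m$, and define $t$ by
\begin{equation}\label{eq:tc}
tb=\sum_{i\in T}H(Z_i|Z_{T^c})-H(Z_T|Z_{T^c}).
\end{equation}
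There are maps $g_i$, $i\in T$, from $\calZ^m$ to distributions on $\calZ$, with
\begin{equation}\label{eq:lip}
|g(z)-g(z')|^2\le\frac{2\dH(z,z')}{rm}\qquad\mbox{for all }z,z',
\end{equation}
such that samples of $\bigotimes_ig_i(Z)$ and of $P_{Z_T|Z_{T^c}}(\cdot|Z_{T^c})$ can be coupled, given $Z$, with overall mean Hamming distance at most $Cb(t+\Delta)^{1/4}$.
\end{lemma}

\begin{proof}
Put $\sigma=(t+\Delta)^{1/4}$. We may assume $18\sigma^2<1$, since otherwise a constant $g$ works. Let $\mu$ be the law of $Z$, and let $p_i(z)$ be the law of $Z_i$ given $Z_{T^c}=z_{T^c}$. Choose $r\le\frac12$ with $h(r)+2r\ln q\le\gamma\Delta$. In particular, $rm\le\Delta b$.

Consider any pair $(Z,Z^*)$ with both marginals $\mu$ and $\dH(Z,Z^*)\le rm$. Let $F$ list the positions where they differ and both symbols there. Then $H(F)\le\Delta b$, and
\[
\sum_{i\in T}I(F;Z_i|Z_{T^c})\le tb+I(F;Z_T|Z_{T^c})\le\sigma^4b .
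\]
The same holds for $Z^*$. The pairs $(F,Z_{T^c})$ and $(F,Z^*_{T^c})$ determine each other. Given them, $Z_i$ and $Z_i^*$ have the same law, except at the at most $\Delta b$ listed positions. Two applications of Pinsker's inequality and the triangle inequality give
\begin{equation}\label{eq:self}
\E|p(Z)-p(Z^*)|^2\le\bigl(3\sqrt{2\sigma^4}\bigr)^2=18\sigma^4 .
\end{equation}

Call a pair of points in the support of $\mu$ \emph{bad} if $\dH(z,z')\le rm$ and $|p(z)-p(z')|>\sigma$. Among symmetric measures on bad pairs with marginals at most $\mu$, take one of largest mass. Complete it on the diagonal to a coupling. By \eqref{eq:self}, its mass is at most $18\sigma^2$. By maximality, every bad pair has an endpoint where the marginal constraint is tight. Removing all such points leaves a set $\calG$ with no bad pairs and $\mu(\calG)\ge1-18\sigma^2$.

Take a maximal subset of $\calG$ with mutual distances greater than $r\sigma^2m$. On this subset $p$ satisfies \eqref{eq:lip}: use $|p(z)-p(z')|^2\le\sigma^2$ at distances up to $rm$, and $|p(z)-p(z')|^2\le2$ beyond. Encode symbols as unit vectors, so that squared Euclidean distance is $2\dH$. Extend $p$ from the subset by \ref{T:kir}, and project onto the product of simplices. The result $g$ satisfies \eqref{eq:lip}. Each $z\in\calG$ is within $r\sigma^2m$ of the subset, so $|g(z)-p(z)|\le(1+\sqrt2)\sigma$. Hence $\E|g(Z)-p(Z)|^2\le42\sigma^2$.

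Coupling $\bigotimes g_i$ with $\bigotimes p_i$ coordinatewise costs at most $Cb\sigma$. By \ref{T:marton} and \eqref{eq:tc}, coupling $\bigotimes p_i$ with $P_{Z_T|Z_{T^c}}$ costs at most $b\sqrt{t/2}\le b\sigma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dec}]
Fix a small $\epsilon$ with $1/\epsilon$ an integer. Put $\theta=\epsilon^3$ and $w=\lfloor\epsilon^2n/2\rfloor$. Let $A$ be a large multiple of $1/\theta$. We write $o_A$ for non-negative quantities that tend to zero as $A\to\infty$ with $\epsilon$ fixed, uniformly in the law of $(\bX,Z)$ and in all sufficiently large $n$.

\medskip\noindent\emph{Step 1: an entropy plateau.}
For a uniform random permutation $\pi$, let $h_k=H(Z_{\pi(k)}|Z_{\pi(1)},\ldots,Z_{\pi(k-1)},\pi)$. This sequence is non-increasing and lies in $[0,\ln q]$. Among the last $1/\epsilon$ disjoint windows of length $2w$, one has variation at most $\epsilon\ln q$. Thus there is $m_0\le n$ with
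\begin{equation}\label{eq:plateau}
m_0-2w\ge(1-\epsilon)n,\qquad h_{m_0-2w+1}\le h_{m_0}+\epsilon\ln q .
\end{equation}

\medskip\noindent\emph{Step 2: the sampler.}
Let $S_0$ be a uniform $m_0$-subset of $[n]$, and let $V=\hat Z^0$ be a copy of $Z_{S_0}$. We build vectors $\hat Z^j$ indexed by decreasing sets $S_j$. Step $j$ uses a fresh uniform ordering $\pi_j$ of $S_j$. In Steps 2--4, all entropies are conditioned on, and averaged over, $S_0$ and the orderings.

The numbers
\[
\hat h_k=H\bigl(\hat Z^j_{\pi_j(k)}\,\big|\,\hat Z^j_{\pi_j(k+1)},\hat Z^j_{\pi_j(k+2)},\ldots\bigr)
\]
are non-decreasing in $k$. Let $\ell=\lfloor w/(2A^A)\rfloor$. Some $b_j\in\{\ell A,\ell A^2,\ldots,\ell A^A\}$ satisfies $\hat h_{b_j}-\hat h_{b_j/A}\le(\ln q)/A$. Note that $b_j$ is deterministic, and $\gamma n\le b_j\le w/2$ for some $\gamma=\gamma(\epsilon,A)>0$. Let $T_j$ consist of the first $b_j$ positions of $\pi_j$. The mean of \eqref{eq:tc} for this block is
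\[
\sum_{k\le b_j}(\hat h_{b_j}-\hat h_k)\le2b_j(\ln q)/A .
\]
For each value of $(S_0,\pi_0,\ldots,\pi_j)$, apply Lemma~\ref{lem:lip} with $\Delta=1/A$ to the conditional law of $\hat Z^j$. Resample the coordinates in $T_j$ from $\bigotimes_ig_i(\hat Z^j)$. Then delete the first $\theta b_j$ positions of $\pi_j$. This defines $S_{j+1}$ and $\hat Z^{j+1}$.

Stop after the first step at which the number $\omega=\theta\sum_jb_j$ of deleted positions reaches $w/2$. Then $w/2\le\omega\le w$, and the number $j_*$ of steps is at most a constant $J=J(\epsilon,A)$.

By Lemma~\ref{lem:lip} and Jensen's inequality, each resampling is within mean distance $o_Ab_j$ of an exact conditional resampling. An exact resampling preserves the law of $\hat Z^j$. Since $\sum_jb_j\le n/\theta$, the triangle inequality gives the following:
\begin{equation}\label{eq:close}
\mbox{given $S_0,\pi_0,\ldots,\pi_{j-1}$, one can couple $\hat Z^j$ and $Z_{S_j}$ with overall $\E\dH\le o_An$.}
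\end{equation}

\medskip\noindent\emph{Step 3: the entropy balance.}
Put
\[
H_j=H(\hat Z^j),\quad I_j=I(V;\hat Z^j),\quad
G_j=H(\hat Z^j_{T_j}|\hat Z^j_{S_j\setminus T_j}),\quad
b_ju_j=H(\hat Z^j_{T_j}|\hat Z^j_{S_j\setminus T_j},V).
\]
After an exact resampling, the deletion removes entropy $\sum_{k\le\theta b_j}\hat h_k\le\theta G_j$. The remaining information about $V$ is at most $I(V;\hat Z^j_{S_j\setminus T_j})=I_j-G_j+b_ju_j$. The exact and approximate steps differ only inside $T_j$, so \ref{T:fano} gives
\[
H_{j+1}\ge H_j-\theta G_j-o_Ab_j,\qquad I_{j+1}\le I_j-G_j+b_ju_j+o_Ab_j .
\]
Eliminate $G_j$, sum over $j$, and divide by $\sum_jb_j=\omega/\theta$. As $I_0\le n\ln q$,
\[
\max_{j<j_*}u_j\ge\frac{H_0-H_{j_*}}{\omega}-\frac{\theta n\ln q}{\omega}-o_A .
\]
Each $S_j$ is a uniform subset of its size. By \eqref{eq:close} and \ref{T:fano}, $H_0-H_{j_*}\ge\omega h_{m_0}-o_An$. Also $\theta n/\omega\le5\epsilon$. For large $A$ we can therefore fix $j<j_*$ with
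\begin{equation}\label{eq:uj}
u_j\ge h_{m_0}-6\epsilon\ln q .
\end{equation}

\medskip\noindent\emph{Step 4: the variable $U$.}
Write $S=S_j$ and let $U=(V,S_0,\pi_0,\ldots,\pi_{j-1})$. Draw $Z_S$ from $\hat Z^j$ by the coupling \eqref{eq:close}. Then draw $(Z_{S^c},\bX)$ from its conditional law given $Z_S$. The pair $(\bX,Z)$ has the prescribed law and is independent of $S_0$ and the orderings. Moreover, $U\to Z\to\bX$.

Let $T$ consist of the first $w$ positions of $\pi_j$. The increments $\hat h_k$ remain non-decreasing when also conditioned on $V$. Hence $H(\hat Z^j_T|\hat Z^j_{S\setminus T},V)\ge wu_j$. By \eqref{eq:close}, \eqref{eq:uj} and \ref{T:fano}, for large $A$,
\[
H(Z_T|Z_{S\setminus T},V)\ge w(h_{m_0}-7\epsilon\ln q).
\]
On the other hand, $H(Z_T|Z_{S\setminus T})\le w(h_{m_0}+\epsilon\ln q)$ by \eqref{eq:plateau}. Thus
\begin{align*}
8\epsilon w\ln q&\ge I(V;Z_T|Z_{S\setminus T})=I(V;Z_T,\bX|Z_{S\setminus T})\ge I(V;Z_T|Z_{S\setminus T},\bX)\\
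&\ge\E\sum_{i\in T}I(V;Z_i|Z_{S\cap[i-1]},\bX)=\frac{w}{|S|}\,I(V;Z_S|\bX).
\end{align*}
The last inequality uses conditional independence: $I(V;Z_i|Z_D,\bX)=H(Z_i|\bX)-H(Z_i|Z_D,\bX,V)$ increases with the set $D\not\ni i$. We conclude that $I(U;Z|\bX)\le8\epsilon n\ln q$. Fix $A$ so large that the distance in \eqref{eq:close} is also at most $\epsilon n/2$.

\medskip\noindent\emph{Step 5: counting the components.}
Implement each resampling by inverting distribution functions. Given $U=u$, we then have $\hat Z^j=F(\xi)$, where $\xi$ consists of $Jn$ independent uniform variables on $[0,1]$. Extend $F$ by a fixed symbol outside $S$.

Split $[0,1]$ into $k$ equal cells. Form $\xi'$ by redrawing each entry of $\xi$ independently: from all of $[0,1]$ with probability $1/k$, and from its own cell otherwise. Let $x_s$ be the mean Hamming distance, divided by $n$, between the two runs after $s$ steps. A resampled coordinate differs in the two runs with conditional probability at most $C(1/k+\|g_i-g_i'\|_2)$. By \eqref{eq:lip},
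\[
x_0=0,\qquad x_{s+1}\le x_s+C\bigl(1/k+\sqrt{x_s/r}\bigr).
\]
Since $r$ and $J$ are fixed, $x_j\to0$ as $k\to\infty$, uniformly in $n$ and $u$.

We now use the standard passage from noise stability to low degree \cite{OD}. Let $\mathcal V$ be the span of the functions that depend only on the cells of at most $k$ entries of $\xi$. Its dimension is at most $(1+Jnk)^k$. On one entry, the redrawing operator has eigenvalue $1$ on constants, $1-1/k$ on mean-zero functions of the cell, and $0$ on the orthogonal complement. Hence the full operator has eigenvalues at most $(1-1/k)^k\le\frac12$ on $\mathcal V^\perp$, and
\[
\operatorname{dist}_{L^2}(f,\mathcal V)^2\le\E\bigl(f(\xi)-f(\xi')\bigr)^2 .
\]
For the $nq$ indicators $f_{i,a}=1\{F_i=a\}$, the right sides sum to $2nx_j$. Replace the projection of each $f_{i,a}$ by the nearest point $\tilde f_{i,a}$ of a fixed net of the unit ball of $\mathcal V$. Let $\tilde F_i=\arg\max_a\tilde f_{i,a}$. If $\tilde F_i\ne F_i$, then $\sum_a(f_{i,a}-\tilde f_{i,a})^2\ge\frac12$. Thus a large constant $k$ and a small constant mesh give $\E\dH(F,\tilde F)\le\epsilon n/2$. The net has $e^{O(\dim\mathcal V)}$ points, so there are at most $\exp(n^c)$ possible maps $\tilde F$.

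Altogether, $\E\dH(Z,\tilde F(\xi))\le2\epsilon n$. Let $N$ be the $q$-ary symmetric channel with error probability $2\epsilon$, and let $\nu_u$ be the output law of $N^n$ with input $\tilde F(\xi)$. These laws form $\calF_n$. By data processing,
\[
\E D(P_{Z|U}\|\nu_U)\le-\E\ln N^n(Z|\tilde F(\xi))\le n[h(2\epsilon)+2\epsilon\ln q].
\]
Choosing $\epsilon$ small in terms of $\eta$ and $q$ completes the proof.
\end{proof}

\subsection{Counting output distributions}
\label{app:cov}

Let $\calT_n$ be the set of words whose type is within $n^{-1/3}$ of $P_X$ in $\ell_1$. Then $P_X^n(\calT_n)\to1$.

\begin{proposition}\label{prop:cov}
Let $\rho\ge0$, $k>K(\rho)$ and $\lambda>0$. Consider all measures $S$ on $\calT_n$ with total mass $|S|\le1$ and $S\le e^{n\rho}P_X^n$. For large $n$, their outputs $SW^n$ can be covered by $\exp(e^{nk})$ balls of $\ell_1$-radius $\lambda$.
\end{proposition}

Put $Q_0=P_X^n(\cdot|\calT_n)$. Let $\calQ_n$ be the convex set of distributions $Q$ on $\calT_n$ with $\frac12Q_0\le Q\le3e^{n\rho}P_X^n$. For $S$ as above, $Q=\frac12S+(1-\frac12|S|)Q_0$ belongs to $\calQ_n$. The mass $|S|$ can be rounded to a fixed finite grid. It therefore suffices to cover $\{QW^n:Q\in\calQ_n\}$, for every $k>K(\rho)$ and $\lambda>0$.

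Boldface letters denote $n$-vectors. Given a reference law $P$ and another law $\tilde P\ll P$, write $\sD(\bX)=D(\tilde P_{\bX}\|P_{\bX})$ and $\sD(\bY|\bX)=\sD(\bX,\bY)-\sD(\bX)$, and similarly for other variables. All these quantities are non-negative. The next lemma single-letterizes after a change of measure, as in \cite{TW}.

\begin{lemma}\label{lem:reg}
For each $k>K(\rho)$ there is $\Lambda$ such that, for large $n$, all $Q\in\calQ_n$ and all $\tilde P\ll P=Q\otimes W^n$,
\begin{equation}\label{eq:reg}
\sD(\bX,\bY)\le nk+\Lambda[\sD(\bY|\bX)+\sD(\bX|\bY)].
\end{equation}
\end{lemma}

\begin{proof}
The positive values of $P$ are at least $e^{-O(n)}$, so $\sD(\bX,\bY)=O(n)$. If the lemma fails, there is a sequence of examples, with $n\to\infty$, in which both conditional divergences are $o(n)$ and $\sD(\bX,\bY)/n\to\kappa\ge k$. Then $\sD(\bX)$ and $\sD(\bY)$ are both $n\kappa+o(n)$. The upper bound on $Q$ gives
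\begin{equation}\label{eq:up}
D(\tilde P\|P_X^n\otimes W^n)\le n(\kappa+\rho)+o(n).
\end{equation}

Let $\mu_0=Q_0W^n$. The sum $\sum_yW^n(y|x)P_Y^n(y)/\mu_0(y)$, taken over the support of $\mu_0$, depends only on the type of $x$. Its $Q_0$-average is at most one. Every type class in $\calT_n$ has $Q_0$-probability $e^{-o(n)}$, so the sum is at most $e^{o(n)}$ on $\calT_n$. The variational formula for divergence gives $\tilde\E\ln(P_Y^n/\mu_0)\le\sD(\bY|\bX)+o(n)=o(n)$. Since $QW^n\ge\mu_0/2$,
\begin{equation}\label{eq:low}
D(\tilde P_{\bY}\|P_Y^n)\ge n\kappa-o(n).
\end{equation}

Let $i$ be uniform on $[n]$. Let $U$ be the conditional law, under $\tilde P$, of $(X,Y)=(X_i,Y_i)$ given $(i,X^{i-1},Y^{i-1})$. The chain rule, convexity, \eqref{eq:up} and \eqref{eq:low} yield
\[
\E D(\tilde P_{X|U}\|P_X)\le\kappa+\rho+o(1),\qquad
\E D(\tilde P_{Y|U}\|P_Y)\ge\kappa-o(1),
\]
and $\E D(\tilde P_{Y|XU}\|W(\cdot|X))\le\sD(\bY|\bX)/n=o(1)$. The law of $X$ tends to $P_X$, because $\bX\in\calT_n$. Each quantity is the mean of a continuous function of $U$ on the compact simplex of laws supported on $\{(x,y):W(y|x)>0\}$. A weak subsequential limit gives a Markov chain $U\to X\to Y$ with $(X,Y)\sim P_X\otimes W$, $I(U;X)\le\kappa+\rho$ and $I(U;Y)\ge\kappa$. Thus $\kappa\le K(\rho)$, a contradiction.
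\end{proof}

\begin{lemma}\label{lem:coarse}
Let $k>K(\rho)$ and $\epsilon>0$. For large $n$, there is a list of at most $\exp(e^{nk})$ distributions such that every $\mu=QW^n$, $Q\in\calQ_n$, satisfies $\mu\{\mu>e^{\epsilon n}\nu\}\le\epsilon$ for some $\nu$ in the list.
\end{lemma}

\begin{proof}
Take $K(\rho)<k_1<k_2<k_3<k$, and let $\Lambda$ be given by Lemma~\ref{lem:reg} for $k_1$. Apply Proposition~\ref{prop:dec} to $(\bX,\bY)\sim Q\otimes W^n$, with $\eta$ so small that $\Lambda\sqrt\eta<k_2-k_1$ and $15\sqrt\eta\le\min\{\epsilon,1\}$. Put $a_X=\ln(P_{\bX|U}/Q)$ and $a_Y=\ln(P_{\bY|U}/\mu)$. Since $U\to\bY\to\bX$, the difference $a_Y-a_X$ is the information density of $I(U;\bY|\bX)$. By \ref{T:llr}, it exceeds $\sqrt\eta\,n$ with probability at most $2\sqrt\eta$.

Let $\mathcal B=\{a_Y>nk_2,\ a_Y-a_X\le\sqrt\eta\,n\}$. Suppose $\pi=\Pr\{\mathcal B|U=u\}\ge\eta$ for some $u$. For $\tilde P=P(\cdot|U=u,\mathcal B)$,
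\[
\sD(\bX,\bY)=\tilde\E a_Y+\ln(1/\pi),\qquad \sD(\bY)\ge\tilde\E a_Y,\qquad\sD(\bX)\ge\tilde\E a_X .
\]
Then \eqref{eq:reg} gives $nk_2\le nk_1+\Lambda\sqrt\eta\,n+O(1)$, which fails for large $n$. Hence $\Pr\{a_Y>nk_2\}\le3\sqrt\eta$.

Draw $N=\lceil e^{nk_3}\rceil$ independent copies of $U$. Let $\hat\mu$ and $\nu$ be the averages of the $P_{\bY|U_j}$ and of the $\nu_{U_j}$. By \ref{T:soft}, convexity and Markov's inequality, some realization has $\|\hat\mu-\mu\|_{\rm TV}\le10\sqrt\eta$ and $D(\hat\mu\|\nu)\le3\eta n$. By \ref{T:llr}, the set where $\mu>e^{\sqrt\eta n}\hat\mu$ or $\hat\mu>e^{\sqrt\eta n}\nu$ has $\hat\mu$-probability at most $5\sqrt\eta$. Therefore $\mu\{\mu>e^{2\sqrt\eta n}\nu\}\le15\sqrt\eta$. There are at most $|\calF_n|^N\le\exp(e^{nk})$ possibilities for $\nu$.
\end{proof}

To remove the factor $e^{\epsilon n}$, we apply this lemma to a slightly better channel. Fix $\delta\in(0,1)$. Let $W_\delta$ reveal its input, with a flag, with probability $\delta$, and act as $W$ otherwise. Call its output $\bY'$. Applying $W$ to the revealed symbols and dropping the flags produces $\bY$, so $\bX\to\bY'\to\bY$. The next lemma converts expansion of small sets into a bound on the number of large singular values, a principle familiar from \cite{ABS}.

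\begin{lemma}\label{lem:spec}
Fix $\delta\in(0,1)$ and $k>K(\rho)$. For $Q\in\calQ_n$, let $\mu'$ and $\mu$ be the laws of $\bY'$ and $\bY$. Define $G:L^2(\mu')\to L^2(\mu)$ by $Gg=\E[g(\bY')|\bY]$. There is an integer $L$ such that, for large $n$ and all $Q\in\calQ_n$, the singular values of $G$ satisfy $\sum_is_i^{4L}\le e^{nk}$.
\end{lemma}

\begin{proof}
Take $K(\rho)<k_1<k_2<k$. We first show that, for a constant $\Lambda'$ and all $\tilde P\ll P_{\bY'\bY}$,
\begin{equation}\label{eq:reg2}
\sD(\bY',\bY)\le nk_1+\Lambda's,\qquad s:=\sD(\bY|\bY')+\sD(\bY'|\bY).
\end{equation}
For one fixed input letter $x$, $Y'$ is the result of erasing $Y\sim W(\cdot|x)$ with probability $\delta$. Denote the erasure by $*$. For this single-letter reference law, Pinsker's inequality gives
\[
\|\tilde P(\cdot,*)-\delta\tilde P_Y\|_1\le\sqrt{2\sD(Y'|Y)},\qquad
\|\tilde P(\cdot,*)-\tilde P_{Y'}(*)W(\cdot|x)\|_1\le\sqrt{2\sD(Y|Y')} .
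\]
The first bound also controls $|\tilde P_{Y'}(*)-\delta|$. Together they control $\delta\|\tilde P_Y-W(\cdot|x)\|_1$. Bounding divergence by $\chi^2$, we get $\sD(Y,Y')\le C[\sD(Y|Y')+\sD(Y'|Y)]$ with $C=C(\delta,W)$. This extends to $n$ letters with the same $C$: apply it given $(Y^{i-1},Y'^{\,i-1})$, and note that further conditioning on future coordinates only increases each term on the right. Thus
\begin{equation}\label{eq:tens}
\sD(\bY,\bY'|\bX)\le C[\sD(\bY|\bY',\bX)+\sD(\bY'|\bY,\bX)].
\end{equation}
Extend $\tilde P$ to $\bX$ using $P_{\bX|\bY'}$. Then $\sD(\bX|\bY',\bY)=0$. Hence $\sD(\bY|\bY',\bX)\le\sD(\bY|\bY')$ and $\sD(\bX|\bY)+\sD(\bY'|\bY,\bX)=\sD(\bY'|\bY)$. By \eqref{eq:tens}, $\sD(\bY|\bX)\le Cs$. Since $\sD(\bY',\bY)=\sD(\bX,\bY)+\sD(\bY'|\bY,\bX)$, Lemma~\ref{lem:reg} gives \eqref{eq:reg2}.

Let $\Theta=e^{nk_2}$, and let $\mathcal B$ be a set with $0<\mu'(\mathcal B)\le1/\Theta$. Let $\sigma$ be the norm of $G$ on functions supported on $\mathcal B$. It is attained at a unit vector $g\ge0$. Put $f=Gg/\sigma$, so that $G^*f=\sigma g$ on $\mathcal B$. The law $\tilde P(y',y)=P(y',y)g(y')f(y)/\sigma$ has marginals $g^2\mu'$ and $f^2\mu$. It follows that $s=2\ln(1/\sigma)$. Also $\sD(\bY',\bY)\ge\sD(\bY')\ge nk_2$. By \eqref{eq:reg2}, $\sigma\le e^{-cn}$, where $c=(k_2-k_1)/(2\Lambda')$.

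The Markov operator $\Pi=G^*G$ contracts $L^1(\mu')$ and $L^2(\mu')$. Split any $g\ge0$ with $\|g\|_1\le1$ into $g1\{g\le\Theta\}$ and $g1\{g>\Theta\}$. The first part has $L^2$ norm at most $\sqrt\Theta$. The second is supported on a set of measure at most $1/\Theta$, so $\Pi$ shrinks its norm by $e^{-cn}$. Iteration gives
\[
\|\Pi^Lg\|_2\le L\sqrt\Theta+e^{-cLn}\|g\|_2 .
\]
Apply this to $g_y=1_{\{y\}}/\mu'(y)$. Then
\[
\sum_is_i^{4L}=\sum_y\mu'(y)\|\Pi^Lg_y\|_2^2\le2L^2\Theta+2e^{-2cLn}(|\calX|+|\calY|)^n .
\]
A large constant $L$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cov}]
Take $K(\rho)<k_1<k$. The bottleneck function of $W_\delta$ is at most $\Phi+\delta\ln|\calX|$, and $\Phi(k_1+\rho)<k_1$. For small $\delta$, the value of $K(\rho)$ for $W_\delta$ is therefore also below $k_1$. Let $L$ be given by Lemma~\ref{lem:spec} for $\delta$ and $k_1$. Choose $0<\epsilon<\lambda/10$ with $k_1+8L\epsilon<k$. Lemma~\ref{lem:coarse}, applied to $W_\delta$, divides $\calQ_n$ into at most $\exp(e^{nk_1})$ classes, each with a common $\nu$.

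Let $Q_1,\ldots,Q_N$ lie in one class, with outputs $\mu_i=Q_iW^n$ at mutual $\ell_1$-distance greater than $\lambda$. Put $\mu_i'=Q_iW_\delta^n$. Define $\mu'$, $\mu$ and $G$ from the average of the $Q_i$, which belongs to $\calQ_n$. We have $\mu'\{\nu>e^{\epsilon n}\mu'\}\le e^{-\epsilon n}$. Hence at least half of the indices satisfy $\mu_i'\{\mu_i'>e^{2\epsilon n}\mu'\}\le2\epsilon$.

For these indices, let $g_i$ be $\mu_i'/\mu'$ with values above $e^{2\epsilon n}$ replaced by zero. Then $\|g_i\|_2\le e^{\epsilon n}$, and $Gg_i$ is within $2\epsilon$ of $\mu_i/\mu$ in $L^1(\mu)$. At most $D=e^{n(k_1+8L\epsilon)}$ singular values of $G$ exceed $e^{-2\epsilon n}$. Projecting $Gg_i$ onto the corresponding singular space changes it by at most $e^{-\epsilon n}$ in $L^2$. The projections are thus $\lambda/2$-separated in $L^1(\mu)$, and so in $L^2(\mu)$. They lie in a ball of radius $e^{\epsilon n}$ and dimension at most $D$. Comparing volumes gives $N\le2(1+4e^{\epsilon n}/\lambda)^D$. A maximal separated set in each class now provides the cover.
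\end{proof}

\subsection{Proofs of Theorems~\ref{thm:sdpi} and~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:sdpi}]
Let $Q_B^-$ be the restriction of $Q_B$ to $\{Q_B\le e^{n\rho}P_X^n\}$. The left side of \eqref{eq:key} is $\E\,Q_B^-W^n(\calA_B)\le e^{n\rho}\alpha_n$. We may therefore assume $\rho\ge\tau$. Choose $\epsilon>0$ with $\Phi(R+\rho+\epsilon)<R+\tau$, and put $\rho_1=\rho-\tau+\epsilon$. Then there is $k$ with $K(\rho_1)<k<R+\tau$.

Take $L=\lfloor e^{n\tau}\rfloor$ independent copies $(\calC_l,B_l)$, and let $S=\frac1L\sum_lQ_{B_l}^-$. Since $\E Q_B^-\le P_X^n$,
\[
\E\sum_x\frac{S(x)^2}{P_X^n(x)}\le\frac{e^{n\rho}}L+1\le3e^{n(\rho-\tau)} .
\]
Let $S^\circ$ be the restriction of $S$ to $\calT_n\cap\{S\le e^{n\rho_1}P_X^n\}$. The expected lost mass is at most $3e^{-\epsilon n}+P_X^n(\calT_n^c)=o(1)$. Let $\Sigma$ be the index of a ball from Proposition~\ref{prop:cov} that contains $S^\circ W^n$.

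Send a uniformly chosen word of the $L$ pooled codebooks through the channel, and call the output $\bY$. As in \eqref{eq:share},
\[
I(\Sigma;\bY)\le\frac{H(\Sigma)}{LM}\le\frac{e^{nk}}{LM}\to0 .
\]
By Pinsker's inequality, $\E\|P_{\bY|\Sigma}-P_Y^n\|_1\to0$. Given all the $B_l$, the law of $\bY$ is $\frac1L\sum_lQ_{B_l}W^n\ge S^\circ W^n$. Hence $P_{\bY|\Sigma}\ge\E[S^\circ W^n|\Sigma]$. The last measure lies in the same ball as $S^\circ W^n$. For $\calA=\bigcup_l\calA_{B_l}$ we obtain
\[
S^\circ W^n(\calA)\le P_Y^n(\calA)+2\lambda+\|P_{\bY|\Sigma}-P_Y^n\|_1 .
\]
The mean of the left side is at least $\E\,Q_B^-W^n(\calA_B)-o(1)$. The mean of the right side is at most $L\alpha_n+2\lambda+o(1)$. Since $\lambda$ is arbitrary, \eqref{eq:key} follows.

For \eqref{eq:sdpi}, take $\calA_B=\{Q_BW^n>e^{n(\tau+\epsilon/3)}P_Y^n\}$, so that $e^{n\tau}\alpha_n\to0$. Apply \eqref{eq:key} with $\tau=[\Gamma(\rho,R)]_++\epsilon/3$, for each $\rho$ in a grid of mesh $\epsilon/3$. A finite grid suffices, because $\imath_X/n$ is bounded above and $\Phi$ is $1$-Lipschitz.
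\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\rho<\rho'<\rho^*$, then $\tau>\Gamma(\rho',R)$. Inequality \eqref{eq:conv}, which uses only Theorem~\ref{thm:sdpi}, gives the lower bound as $\rho'\uparrow\rho^*$.

For the upper bound, choose $U$ with $I(U;Y)>R+\tau$ and $I(U;X)\le R+\rho^*+\epsilon$. By the covering lemma, there is a fixed list of $N=\lceil e^{n(I(U;X)+\epsilon)}\rceil$ words $u^n$ in which $X^n$ finds a jointly typical partner, except with exponentially small probability. Let $\gamma=\min\{1,\rho/(\rho^*+3\epsilon)\}$ and $m=\lceil\gamma M\rceil$. Store the set of partners of the first $m$ codewords. There are at most $(eN/m)^m$ such sets, and this is at most $e^{nM\rho}$ for large $n$.

Accept $y^n$ if it is jointly typical with a stored word. For small typicality parameters, the union bound shows that $e^{n\tau}\alpha_n$ decays exponentially, since $I(U;Y)>R+\tau$. Conditional typicality gives $\beta_n\le1-\gamma+e^{-cn}$ for some $c>0$. Let $\epsilon\to0$. If $\rho>\rho^*$, then $\gamma=1$ for small $\epsilon$.
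\end{proof}

\subsection{Proof of Theorem~\ref{thm:bsc}}

\emph{Direct parts.} For $0<d<d'<\frac12$, take a covering code of radius $nd$ and size $e^{n(\ln2-h(d))+o(n)}$. Store the set of centers assigned to the codewords. Accept every word within $nd'$ of a stored center. For every codebook, the memory rate is at most $[\ln2-h(d)-R]_++o(1)$, and the accepted fraction of words is at most $Me^{-n(\ln2-h(d'))}$. On the BSC, Chernoff's bound gives $\beta_n\le e^{-nE_p(d,d')}$. Let $d'\uparrow\gv(R+\tau)$. For (a), let $d\downarrow\gv(R+\rho)$. For (b), take $d=d'-r$.

The converses follow the heat flow, in the manner of Otto and Villani \cite{OV} and Bobkov, Gentil and Ledoux \cite{BGL}. Inequality \eqref{eq:sdpi} takes the place of the logarithmic Sobolev inequality. Let $N_t$ be the semigroup in which each bit flips at rate one. It is a BSC with crossover probability $(1-e^{-2t})/2$, and $W^n=N_{u_0}$ for some $u_0>0$. Denote its bottleneck function by $\Phi_t$. Fix $\rho'>\rho$ and any sequence of admissible detectors of memory rate $\rho$. We pass to subsequences freely.

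\medskip\noindent\emph{Step 1: selecting one input distribution.}
We claim that there are distributions $Q_n$, sets $\calA_n$, and a function $f$ from the positive rationals to $[0,\rho']$, such that, with $\mu_t=Q_nN_t$:
\begin{enumerate}[label=(\roman*),noitemsep]
\item $2^{-n}|\calA_n|=O(\alpha_n)$.
\item Every $x$ in the support of $Q_n$ has $W^n(\calA_n^c|x)=O(\beta_n)$ in case (a), and $\dH(x,\calA_n^c)>nr$ in case (b).
\item Under $\mu_t$, $\frac1n\ln(2^n\mu_t)\to f(t)$ in probability.
\item $f(t+s)\le[\Phi_s(R+f(t))-R]_+$.
\end{enumerate}

Run the flow independently from every codeword. At each time the words again form an i.i.d.\ uniform codebook. Let $\imath_t$ be the information density between $B$ and the selected word at time $t$. By \eqref{eq:sdpi}, the variables $\imath_t/n$ satisfy (iv) up to $o(1)$ in probability, with negative values read as zero. By \ref{T:llr}, $-\sqrt n\le\imath_t\le\imath_0+\sqrt n$ with high probability. For $t>0$, the function $\ln Q_BN_t$ is Lipschitz in Hamming distance, with a constant that depends only on $t$. By McDiarmid's inequality, $\imath_t/n$ concentrates around its conditional mean $m_t(B,X^n)$.

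By \eqref{eq:share} and \ref{T:llr}, the event $\{\imath_0\le n\rho'\}$ has probability at least $c=\frac12(1-\rho/\rho')$. Remove the event $2^{-n}|\calA_B|>4\alpha_n/c$ and, in case (a), the event $W^n(\calA_B^c|X^n)>4\beta_n/c$. Probability at least $c/2$ remains.

Fix finitely many times and a tolerance $\epsilon$. By pigeonholing, there are a value of $B$ and a set $\calG$ of remaining words, with $Q_B(\calG)\ge c'$, on which each $m_t$ is constant to within $\epsilon$ and satisfies the above inequalities to within $\epsilon$. Here $c'>0$ does not depend on $n$. Let $Q_n=Q_B(\cdot|\calG)$ and $\calA_n=\calA_B$. Then $\mu_t\le Q_BN_t/c'$ everywhere, and $\mu_t\ge e^{-\sqrt n}Q_BN_t$ with high $\mu_t$-probability. So $\frac1n\ln(2^n\mu_t)$ concentrates near $m_t$. A diagonal argument over the times and $\epsilon$ proves the claim.

\medskip\noindent\emph{Step 2: entropy dissipation.}
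To an edge of the cube whose endpoints have $\mu_t$-masses $a\ge a'$, assign the weight $(a+a')/n$ and the bias $v=(a-a')/(a+a')$. The weights sum to one, and $\langle\cdot\rangle$ denotes the weighted average. Let $f_n(t)=\frac1nD(\mu_t\|P_Y^n)$ and $\chi(v)=2v\artanh v$. Differentiation gives
\[
-f_n'(t)=\frac1n\sum_{\rm edges}(a-a')\ln\frac a{a'}=\langle\chi(v)\rangle=:\chi(v_{n,t}).
\]
The summand is jointly convex in $(a,a')$, and $N_s$ is an average of translations. Hence $-f_n'$ is non-increasing, so $f_n$ is convex.

For fixed $t>0$, the variable in (iii) is bounded, so $f_n(t)\to f(t)$. By convexity, $f$ extends continuously to all $t>0$, and $v_{n,t}\to v_t$ almost everywhere, where $\chi(v_t)=-f'(t)$. Where $f(t)>0$, property (iv) gives $R+f(t)<\ln2$. Define $b_t\in(0,1)$ by $\phi(b_t)=R+f(t)$. By (iv) and \ref{T:mgl}, $b_{t+s}\le e^{-2s}b_t$ for small $s$. Since $\phi'=\artanh$, this gives $\chi(v_t)\ge\chi(b_t)$. Thus, almost everywhere on $\{f>0\}$,
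\begin{equation}\label{eq:speed}
v_t\ge b_t,\qquad -\frac{db_t}{dt}=\frac{\chi(v_t)}{\artanh b_t}\ge2v_t .
\end{equation}

Take $0<\tau'<\tau$ if $\tau>0$, and a small $\tau'>0$ if $\tau=0$. Put
\[
d=\gv(R+\rho'),\qquad d'=\gv(R+\tau'),\qquad t_1=\inf\{t>0:f(t)\le\tau'\}.
\]
By \eqref{eq:speed}, $t_1$ is finite. For $0<t<t_1$, we have $b_t\in[1-2d',1-2d]$. If $\tau>0$, then
\begin{equation}\label{eq:exit}
\mu_t(\calA_n)\to0\qquad\mbox{for every $t>0$ with $t\ge t_1$.}
\end{equation}
Indeed, choose a positive rational $s\le t$ with $f(s)<\tau$. By \ref{T:llr}, the log-density along the flow rises by more than $\sqrt n$ between times $s$ and $t$ with vanishing probability. Now use (i) and (iii).

\medskip\noindent\emph{Step 3: the converse of (b).}
The function $\dH(\cdot,\calA_n^c)$ changes by at most one along an edge. Its $\mu_t$-mean therefore changes at rate at most $n\langle v\rangle\le nv_{n,t}$, by convexity of $\chi$. At time zero the mean exceeds $nr$.

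For $t>t_1$, the mean is $o(n)$ if $\tau>0$, by \eqref{eq:exit}. If $\tau=0$, it is at most $n\sqrt{\tau'/2}+o(n)$, by (i) and \ref{T:marton}. By \eqref{eq:speed}, $\int_0^{t_1}v_t\,dt\le[d'-d]_+$. Let $n\to\infty$, using $v_{n,t}\le1$. Then let $t\downarrow t_1$, $\tau'\to\tau$ and $\rho'\downarrow\rho$. Since $r>0$, we get $r\le\gv(R+\tau)-\gv(R+\rho)$. This says that $\rho$ is at least \eqref{eq:filter}.

\medskip\noindent\emph{Step 4: the converse of (a).}
For $\kappa\ge1$ and $v\in[0,1]$, define
\[
c(\kappa,v)=\max_{\vartheta\in\mathbb R}\{v(\kappa\vartheta-\sinh\vartheta)-\cosh\vartheta+1\}.
\]
The maximand is concave in $\vartheta$, its maximizer is non-negative, and $c(1,v)=0$. For $\kappa>1$, the maximizer solves $v=\sinh\vartheta/(\kappa-\cosh\vartheta)$, so it increases with $v$. Hence
\[
\frac1v\frac{\partial c}{\partial v}=\Bigl(\frac{\kappa\vartheta}{\sinh\vartheta}-1\Bigr)(\kappa-\cosh\vartheta)
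\]
is positive and decreasing in $v$, while $\chi'(v)/v$ increases. Thus $c(\kappa,v)$ is a concave function of $\chi(v)$, and $\langle c(\kappa,v)\rangle\le c(\kappa,v_{n,t})$.

Fix $C>E_p(d,d')$. Put $\psi_u=\ln N_u(1_{\calA_n^c}+e^{-Cn})$ and $\Psi(t,u)=\sum_x\mu_t(x)\psi_u(x)$. Let $\vartheta$ be the increment of $\psi_u$ from the heavier to the lighter endpoint of an edge. Then
\begin{equation}\label{eq:hj}
\kappa\frac{\partial\Psi}{\partial t}-\frac{\partial\Psi}{\partial u}
=\sum_{\rm edges}\bigl[\kappa(a-a')\vartheta-a(e^\vartheta-1)-a'(e^{-\vartheta}-1)\bigr]\le n\,c(\kappa,v_{n,t}).
\end{equation}

We integrate \eqref{eq:hj} along a path modeled on one bit. Start this bit at $1$ with probability $d$, and let it flip at rate one for time $u_0$. Given the starting value, tilt the path law by $e^{\lambda\cdot(\text{final value})}$. Choose $\lambda>0$ so that the final value is $1$ with probability $d'$. This is possible because $\tau'<\Gamma(\rho',R)$ implies $d'>d(1-p)+(1-d)p$. The divergence of the tilted law from the original one is $E_p(d,d')$.

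The tilted process is Markov. It has time-dependent rates $e^{\vartheta}$ for $0\to1$ and $e^{-\vartheta}$ for $1\to0$, with $0\le\vartheta\le\lambda$. Its bias $b=1-2\Pr\{1\}$ falls at rate $2b\kappa_0$, where $\kappa_0=\cosh\vartheta+(\sinh\vartheta)/b\ge1$. Its divergence accumulates at rate
\[
\vartheta b\kappa_0-(\cosh\vartheta+b\sinh\vartheta-1)=c(\kappa_0,b).
\]
Regarding $\kappa_0$ as a bounded function of $b$, we have
\begin{equation}\label{eq:ref}
u_0=\int_{1-2d'}^{1-2d}\frac{db}{2b\kappa_0(b)},\qquad
E_p(d,d')=\int_{1-2d'}^{1-2d}\frac{c(\kappa_0(b),b)\,db}{2b\kappa_0(b)} .
\end{equation}

Set $\kappa_t=\max\{1,b_t\kappa_0(b_t)/v_t\}$ for $t<t_1$, and $\kappa_t=1$ afterwards. By \eqref{eq:speed}, for almost every $t<t_1$,
\[
\frac1{\kappa_t}\le\frac{-db_t/dt}{2b_t\kappa_0(b_t)},\qquad c(\kappa_t,v_t)\le c(\kappa_0(b_t),b_t).
\]
For the second inequality, either $\kappa_t=1$, or $\kappa_tv_t=\kappa_0(b_t)b_t$ and $v_t\ge b_t$. Comparison with \eqref{eq:ref} shows that there is $t_2\ge t_1$ with
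\[
\int_0^{t_2}\frac{dt}{\kappa_t}=u_0,\qquad\int_0^{t_2}\frac{c(\kappa_t,v_t)}{\kappa_t}\,dt\le E_p(d,d').
\]
Integrate \eqref{eq:hj} along $u(t)=u_0-\int_0^tds/\kappa_s$. Since $\kappa_t$ is bounded, dominated convergence gives
\[
\Psi(t_2,0)-\Psi(0,u_0)\le nE_p(d,d')+o(n).
\]
By \eqref{eq:exit}, $\Psi(t_2,0)\ge-Cn\mu_{t_2}(\calA_n)=-o(n)$. By (ii), $\Psi(0,u_0)\le\ln(O(\beta_n)+e^{-Cn})$. Hence $\beta_n\ge e^{-nE_p(d,d')-o(n)}$ along a subsequence of any given subsequence. Letting $\rho'\downarrow\rho$ and $\tau'\uparrow\tau$ proves \eqref{eq:bsc}.\qed

\end{document}
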